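# Fixed Neuron Anchors Reduce the Interpolation Barrier at a Linear Rate: Sharp Bounds for Random ReLU Networks of Any Fixed Depth

Claude

*Autonomous unpublished manuscript*

**Abstract.** Freezing a common set of weights is a simple way to make two neural networks easier to fuse. For two-layer random ReLU networks with a frozen fraction $\rho$, Li et al. bounded the input-averaged interpolation error by a multiple of $\sqrt{1-\rho}$. This paper shows that the correct order for balanced masks is $1-\rho$. For two layers, we give a bound under the original sub-Gaussian hypotheses that is uniform along the path, has no logarithm of the width, and is sharp for every mask when the weights are Gaussian. For Gaussian networks of any fixed depth, we bound the loss barrier itself, for every convex Lipschitz loss and arbitrary labels. On $N$ samples from a well-spread input distribution, its root mean square is at most of order $(1-\rho)+(1-\rho)^{3/4}/\sqrt N$ times the output scale. Neither term can be improved. We also correct the earlier estimate of the second derivative along the path.

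## I. Introduction

Model fusion combines several neural networks by averaging their parameters. It succeeds when the segment between two models stays in a region of low loss, a property known as linear mode connectivity (LMC) [2]. In general the segment crosses a barrier, which can often be lowered by permuting the neurons of one model after training [3], [4].

Li et al. [1] proposed to avoid this matching step. Their method, TNA-PFN, freezes the same weights in all models and uses them as anchors. Their main theorem [1, Theorem III.4] concerns two random two-layer networks that agree on the frozen weights and are otherwise independent. It bounds the average output gap by the square root of the free fraction. This leaves open whether the square root is the true rate, whether the benefit survives depth, and whether it applies to the loss barrier. The last question matters because a signed average of outputs can be small while the loss changes substantially.

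This paper answers the three questions in the same random-weight model. The contributions are as follows.

- **A linear rate under the original hypotheses.** For masks with equally dense rows, the factor $\sqrt{h(1-\rho)}\log h$ of [1] becomes $\sqrt h\,(1-\rho)$, where $h$ is the width. Arbitrary masks are also covered (Theorem III.3).
- **The loss barrier at any fixed depth.** The linear rate holds for the population loss barrier of deep Gaussian networks, with constants independent of width and input dimension (Theorem IV.2).
- **Matching lower bounds.** The exponent is $1$ for the population and $3/4$ for a single input, and we determine the rate at every sample size in between (Theorem IV.4).

Section II reviews earlier work. Section III treats two-layer networks and Section IV treats deep networks. All proofs are in the Appendix.

## II. Related Works

### A. Linear Mode Connectivity

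Entezari et al. [3] proved connectivity modulo permutations for wide two-layer random networks. Ferbach et al. [5] used optimal transport to treat deep networks with independent neurons and trained two-layer networks. These results choose a permutation after seeing both models, whereas no permutation is applied here. Jordan et al. [6] observed that activations shrink along the interpolation path. That effect drives our population lower bound.

### B. Symmetry Breaking by Fixed Weights

The closest result is [1, Theorem III.4], from which we take the model and the quantity $z(\alpha)$ below. Lim et al. [7] also fix weights to remove symmetries, and they observe LMC without alignment. Bürgin et al. [8, Theorem 5.1] bound the chord deviation of a single ReLU layer on Gaussian inputs when its fixed part dominates its trainable part. Their framework does not model the trainable weights as random, so our results do not contain theirs. In the random model we control the whole network. We also show that an argument through the mean-square chord deviation cannot give an exponent above $3/4$.

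### C. Works about Perturbations of ReLU Networks

Controlling a linearization error by counting sign changes is standard; see Allen-Zhu et al. [9]. The fractional power for a single input is visible at infinite width in the arc-cosine kernel of Cho and Saul [10]. Smoothing by averaging over inputs is used in [11, Section 6] to bound the Taylor remainder of a deep leaky-ReLU population risk near initialization. That bound is the squared parameter distance times a factor growing with width, so it does not give a width-independent rate here.

Our deep proof uses Gaussian conditioning in the style of Bolthausen [12] and Bayati and Montanari [13]. We apply it to two inputs at once, at finite width.

## III. Theory of Fixed Neuron Anchors: the Two-layer Case

### A. Preliminary of Linear Mode Connectivity

Let $\sigma(t)=\max\{t,0\}$. A network with $L$ hidden layers of width $h$ computes
$$f(x)=W_{L+1}\sigma(W_L\cdots\sigma(W_1x)),$$
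where $W_l\in\mathbb R^{n_l\times n_{l-1}}$, $n_0=d$, $n_1=\dots=n_L=h$ and $n_{L+1}=1$.

**Definition III.1 (Anchored pair [1]).** Fix masks $M_l\in\{0,1\}^{n_l\times n_{l-1}}$. The entries of $W_1,\dots,W_{L+1}$ are independent, and identically distributed within each layer. An entry of $W_l'$ equals the corresponding entry of $W_l$ where the mask is $0$, and is an independent copy where the mask is $1$. The *mask ratio* $\rho_l$ is the proportion of zeros in $M_l$. The *free fraction* of a row is its proportion of ones.

For $\alpha\in[0,1]$, let $f_\alpha$ be the network with weights $W_l(\alpha)=\alpha W_l+(1-\alpha)W_l'$, and set
$$z_x(\alpha)=f_\alpha(x)-\alpha f_1(x)-(1-\alpha)f_0(x).$$

**Definition III.2 (Output gap and loss barrier [1], [3]).** Let $\operatorname{Avg}_N$ denote the average over $N$ i.i.d. data points $(x,y)$, independent of the weights. Let $\operatorname{Avg}_\infty$ denote the expectation over the data. For a loss $\ell$, define
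$$z_N(\alpha)=\operatorname{Avg}_Nz_x(\alpha),\qquad \mathcal L_N(\alpha)=\operatorname{Avg}_N\ell(f_\alpha(x),y),$$
$$B_N=\sup_{\alpha\in[0,1]}\{\mathcal L_N(\alpha)-\alpha\mathcal L_N(1)-(1-\alpha)\mathcal L_N(0)\}.$$
We write $z=z_\infty$.

In this section $L=1$, $U=W_1$, $v=W_2^\top$, and $x$ is uniform on the ball of radius $b$. The mask ratios are written $\rho_U$ and $\rho_v$. A variable $X$ is sub-G$(0,s^2)$ if $\mathbb Ee^{tX}\le e^{s^2t^2/2}$ for all real $t$.

### B. Preliminary Finding

For sub-Gaussian weights, [1] states that with probability $1-\delta$,
$$|z(\alpha)|\le\sqrt2\,b\sigma_v\sigma_U\log(8h/\delta)\sqrt{h(1-\rho_U)}.\tag{1}$$
Its bounds for $z'$ and $z''$ have the same form, with mask factors $\sqrt{1-\rho_v}+\sqrt{1-\rho_U}$ and $\sqrt{1-\max\{\rho_U,\rho_v\}}$ respectively.

That proof estimates each input separately. Averaging first gives, by rotation invariance,
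$$\mathbb E_x\,\sigma(u^\top x)=\kappa b\|u\|,\qquad 0<\kappa\le d^{-1/2},\tag{2}$$
where $\kappa$ depends only on $d$. Informally, changing a fraction $q$ of the coordinates moves $u$ by a relative amount $\sqrt q$, but changes its norm only by a relative amount $q$.

### C. Theoretical Analysis

**Theorem III.3.** *Let the entries of $U$ and $v$ be sub-G$(0,\sigma_U^2)$ and sub-G$(0,\sigma_v^2)$, with $U_{11}$ not identically zero. Let the masks be arbitrary, and let $q_i$ be the free fraction of row $i$ of $U$. For $\delta\in(0,1)$ put*
$$K=\frac{\sigma_U^2}{\operatorname{Var}U_{11}},\qquad Q=\sum_{i=1}^hq_i\min\{1,K^2q_i\},\qquad\Lambda=\log\frac e\delta .$$
*There is an absolute constant $C$ such that the following hold, where $z'$ is the right derivative.*

*(a) With probability at least $1-\delta$,*
$$\sup_\alpha|z(\alpha)|\le\sup_\alpha|z'(\alpha)|\le Cb\sigma_v\sigma_U\Big(\sqrt{Q\Lambda}+\frac{\Lambda}{\sqrt d}\Big).$$
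*Moreover, $\mathbb E\sup_\alpha|z'(\alpha)|^2\le Cb^2\sigma_v^2\sigma_U^2\,Q$.*

*(b) For each $\alpha\in(0,1)$, with probability at least $1-\delta-he^{-d/(512K^2)}$, the derivative $z''(\alpha)$ exists and*
$$|z''(\alpha)|\le Cb\sigma_v\sigma_U\sqrt{K\Lambda}\,\Big(\big(\textstyle\sum_iq_i^2\big)^{1/2}+\dfrac\Lambda d\Big).$$

**Remark III.4.** If $U$ is entirely frozen, then $z\equiv0$. Otherwise $Q$ and $1/d$ are both at most $h(1-\rho_U)$. Hence, up to an absolute constant, part (a) implies the first two bounds of [1] for every mask and every weight law, without $\log h$ and without $\rho_v$.

When the rows have equal free fractions, the bound in (a) is at most
$$CK\,b\sigma_v\sigma_U\,\Lambda\sqrt h\,(1-\rho_U).$$
For Gaussian weights $K=1$, and Theorem IV.4 gives $\mathbb E\sup_\alpha z(\alpha)^2\asymp b^2\sigma_v^2\sigma_U^2\sum_iq_i^2$ for every mask.

**Remark III.5.** The bound on $z''$ in [1] is false as stated. Take Gaussian weights, $d\ge2$, $\rho_U=0$ and $\rho_v=1$, so that the claimed bound is zero. By (2),
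$$z''(\alpha)=\kappa b\sum_iv_i\frac{d^2}{d\alpha^2}\|u_i(\alpha)\|,$$
where $u_i(\alpha)$ is row $i$ of $U(\alpha)$. Each second derivative is almost surely positive and is independent of $v$. Thus $z''(\alpha)\ne0$ almost surely. The proof in [1] sets $\sigma''=0$ under the integral, which discards the kink of the ReLU. Part (b) replaces that bound.

## IV. Fixed Neuron Anchors for Deep Networks

### A. Preliminary of Input Distributions

Formula (2) is unavailable after a second nonlinearity, or once a loss is applied. We use instead the fact that two independent inputs are rarely close to parallel.

**Definition IV.1 (Spread inputs).** A law on $\{0<\|x\|\le b\}$ is *$\Gamma$-spread* if, for independent samples $x,\tilde x$,
$$\max_j\mathbb E\big(\sqrt d\,x_j/\|x\|\big)^{20}\le\Gamma,\qquad\mathbb E\big(\sin\angle(x,\tilde x)\big)^{-5/2}\le\Gamma .$$

For $d\ge4$, the uniform law on the ball is $\Gamma$-spread with an absolute $\Gamma$. The first quantity is at most the corresponding Gaussian moment. The second equals $\int_0^\pi\sin^{d-9/2}\theta\,d\theta\big/\int_0^\pi\sin^{d-2}\theta\,d\theta$, which is finite for $d\ge4$ and tends to $1$ as $d\to\infty$. Any law with bounded density relative to this one is therefore also spread.

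Throughout this section the entries of $W_l$ are $\mathcal N(0,\sigma_l^2)$. The output scale is
$$S=b\,h^{L/2}\sigma_1\cdots\sigma_{L+1}.$$
For $L=1$, this is the factor $b\sigma_v\sigma_U\sqrt h$ in (1).

### B. Upper Bound on the Loss Barrier

**Theorem IV.2.** *Let the inputs be $\Gamma$-spread and the labels arbitrary. Let $\ell(t,y)$ be convex and $1$-Lipschitz in $t$, with $\mathbb E|\ell(0,y)|<\infty$. Suppose that every row of every mask has free fraction at most $q$, where $1/h\le q\le1$. Then, for all $1\le N\le\infty$,*
$$\big(\mathbb EB_N^2\big)^{1/2}+\Big(\mathbb E\sup_\alpha z_N(\alpha)^2\Big)^{1/2}\le C_{L,\Gamma}\,S\Big(q+\frac{q^{3/4}}{\sqrt N}\Big).$$

**Remark IV.3.** The theorem covers the logistic, hinge and absolute losses. The condition $q\ge1/h$ is automatic as soon as one weight outside the first layer is free, so large width is not required.

Random masks are also covered. Suppose each weight is frozen independently with probability $\rho$, and $(1-\rho)\min\{d,h\}\ge3\log((Lh+1)/\delta)$. By Chernoff's bound, $q=\min\{1,2(1-\rho)\}$ is admissible with probability at least $1-\delta$.

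### C. Matching Lower Bound

**Theorem IV.4.** *Let $x$ be uniform on the ball of radius $b$, and let $d$, $h$ and the masks be arbitrary. Let $q_i$ be the free fraction of row $i$ of $M_L$. There is $c_L>0$ such that, for all $1\le N\le\infty$,*
$$\mathbb E\,z_N(\tfrac12)^2\ge\frac{c_LS^2}{h}\sum_{i=1}^h\Big(q_i^2+\frac{q_i^{3/2}}N\Big)\ge c_LS^2\Big((1-\rho_L)^2+\frac{(1-\rho_L)^{3/2}}N\Big).$$
*For the loss $\ell(t,y)=t$, we also have $\mathbb EB_N^2\ge\frac12\mathbb Ez_N(\frac12)^2$.*

**Remark IV.5.** Call the masks *balanced* if all layers have ratio $\rho$ and all free fractions are $O(1-\rho)$. For such masks and uniform inputs with $d\ge4$, the two theorems give
$$\sup_\ell\big(\mathbb EB_N^2\big)^{1/2}\asymp S\Big((1-\rho)+\frac{(1-\rho)^{3/4}}{\sqrt N}\Big),$$
where $\ell$ ranges over the losses of Theorem IV.2. No other placement of the anchors has a better order. At $N=1$ the root mean square of $z_x(\frac12)$ has exponent $3/4$. The linear rate therefore cannot be obtained by bounding each input separately in mean square.

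## V. Conclusion

In the random-weight model of [1], balanced anchors reduce the barrier in proportion to the free fraction. This holds for the output gap of two-layer sub-Gaussian networks and for the population loss barrier of Gaussian networks of any fixed depth, and the rate is optimal. As in [1], the free weights are sampled rather than trained. The deep bound is a second-moment bound, and its dependence on depth has not been optimized.

## References

[1] Z. Li, Z. Li, J. Lin, T. Shen, J. Xiao, Y. Guo, T. Lin, C. Wu, "Improving model fusion by training-time neuron alignment with fixed neuron anchors," arXiv:2402.01342.

[2] J. Frankle, G. K. Dziugaite, D. Roy, M. Carbin, "Linear mode connectivity and the lottery ticket hypothesis," ICML, 2020.

[3] R. Entezari, H. Sedghi, O. Saukh, B. Neyshabur, "The role of permutation invariance in linear mode connectivity of neural networks," ICLR, 2022.

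[4] S. Ainsworth, J. Hayase, S. Srinivasa, "Git Re-Basin: Merging models modulo permutation symmetries," ICLR, 2023.

[5] D. Ferbach, B. Goujaud, G. Gidel, A. Dieuleveut, "Proving linear mode connectivity of neural networks via optimal transport," AISTATS, 2024.

[6] K. Jordan, H. Sedghi, O. Saukh, R. Entezari, B. Neyshabur, "REPAIR: Renormalizing permuted activations for interpolation repair," ICLR, 2023.

[7] D. Lim, T. Putterman, R. Walters, H. Maron, S. Jegelka, "The empirical impact of neural parameter symmetries, or lack thereof," NeurIPS, 2024.

[8] V. Bürgin, D. Herbst, Y.-W. E. Lin, S. Jegelka, "Beyond structural symmetries: Linear mode connectivity via neuron identifiability," ICML, 2026, arXiv:2606.04754.

[9] Z. Allen-Zhu, Y. Li, Z. Song, "A convergence theory for deep learning via over-parameterization," ICML, 2019.

[10] Y. Cho, L. Saul, "Kernel methods for deep learning," NeurIPS, 2009.

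[11] "Deep networks learn Gaussian mixtures at near optimal separation," arXiv:2612.17802.

[12] E. Bolthausen, "An iterative construction of solutions of the TAP equations for the Sherrington–Kirkpatrick model," Comm. Math. Phys., 2014.

[13] M. Bayati, A. Montanari, "The dynamics of message passing on dense graphs, with applications to compressed sensing," IEEE Trans. Inf. Theory, 2011.

[14] R. Vershynin, *High-Dimensional Probability*, Cambridge University Press, 2018.

# Appendix

The constants $c,C>0$ may change from line to line. They are absolute in Appendix A, depend only on $L$ and $\Gamma$ in Appendix B, and depend only on $L$ in Appendix C.

## A. Proof of Theorem III.3

By scaling, assume $b=\sigma_v=\sigma_U=1$. Note that $K\ge1$. We use three standard facts.

- If $X$ is sub-G$(0,1)$, then $\mathbb Ee^{X^2/4}\le\sqrt2$ and $\mathbb EX^4\le16$.
- If $X_1,\dots,X_n$ are independent and sub-G$(0,1)$, with variances at least $\mu$, then
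$$\mathbb P\Big(\sum_jX_j^2\le n\mu/2\Big)\le e^{-n\mu^2/128}.\tag{3}$$
This follows from Chernoff's method and $e^{-t}\le1-t+t^2/2$ for $t\ge0$.
- Dudley's inequality [14, Theorem 8.1.6]: let $v$ have independent sub-G$(0,1)$ coordinates, and let $\mathcal T\subset\mathbb R^h$ contain $0$ and have Euclidean covering numbers $\mathcal N(\mathcal T,s)$. With probability at least $1-2e^{-t^2}$,
$$\sup_{p\in\mathcal T}|v^\top p|\le C\Big(\int_0^\infty\sqrt{\log\mathcal N(\mathcal T,s)}\,ds+t\operatorname{diam}\mathcal T\Big).$$

Let $u_i,u_i'$ be the rows of $U,U'$. Let $A_i$ be the sum of the squares of the free coordinates of $u_i$, and put $Z_i=A_i^2/\|u_i\|^2$, with $0/0=0$. Define $A_i',Z_i'$ in the same way from $u_i'$.

**1) A bound for one row.** We claim that
$$\log\mathbb Ee^{Z_i/16}\le Cd\,q_i\min\{1,K^2q_i\}.\tag{4}$$
Let $k=dq_i$, assume $k\ge1$, and drop the index $i$. Since $Z\le A$ and $\mathbb Ee^{A/4}\le2^{k/2}$, the claim holds when $k>d/(256K^2)$. For every $k$, the excess $X=(A-2k)_+$ satisfies
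$$\mathbb P(X>t)\le e^{-t/4}.\tag{5}$$

Now let $k\le d/(256K^2)$. The frozen part $F=\|u\|^2-A$ is independent of $A$. Put $F_0=d/(4K)$. By (3),
$$\mathbb E\big[e^{Z/16};F<F_0\big]\le2^{k/2}e^{-d/(256K^2)}\le e^{-d/(512K^2)}\le512K^2/d.$$
On $\{F\ge F_0\}$ we have $Z\le\min\{A,A^2/F_0\}$. Either $A\le4k$ or $A\le2X$, so on this event
$$Z\le16k^2/F_0+\min\{2X,4X^2/F_0\}.$$
Using $e^t\le1+te^t$ and (5),
$$\mathbb E\big[e^{Z/16};F\ge F_0\big]\le e^{k^2/F_0}\Big(1+\frac{\mathbb EX^2e^{X/8}}{4F_0}\Big)\le e^{CKk^2/d}.$$
Adding the two contributions proves (4).

Put $\xi_i=\sqrt{Z_i}+\sqrt{Z_i'}$. The rows are independent, so (4) with Jensen's and Markov's inequalities gives
$$\mathbb E\|\xi\|^2\le CdQ,\qquad\mathbb P\big(\|\xi\|^2>C(dQ+\Lambda)\big)\le\delta/2.\tag{6}$$

**2) The function and its first derivative.** Let
$$r_i(\alpha)=\|u_i(\alpha)\|,\qquad\Delta r_i=r_i(1)-r_i(0),\qquad\phi_i(\alpha)=\dot r_i(\alpha)-\Delta r_i,$$
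where the dot denotes the right derivative. Since $r_i$ is convex, $\phi_i$ is nondecreasing. Its integral over $[0,1]$ is zero.

If $u_i$ or $u_i'$ vanishes, then $\phi_i=0$. Otherwise let $\theta$ be the angle between them. The oscillation of $\phi_i$ is
$$(\|u_i\|+\|u_i'\|)(1-\cos\theta)\le\frac{2\|u_i-u_i'\|^2}{\|u_i\|+\|u_i'\|}\le\frac{4(A_i+A_i')}{\|u_i\|+\|u_i'\|}\le4\xi_i.$$
The first step is the Dunkl–Williams inequality, a consequence of the law of cosines. In particular $|\phi_i|\le4\xi_i$. Also,
$$|\Delta r_i|=\frac{|A_i-A_i'|}{\|u_i\|+\|u_i'\|}\le\xi_i.$$

With $\Delta v=v-v'$, formula (2) gives
$$z(\alpha)=\kappa\sum_i\Big[v_i(\alpha)\int_0^\alpha\phi_i-\alpha(1-\alpha)\Delta v_i\Delta r_i\Big].$$
Let $\mathcal T=\{\phi(\alpha):0\le\alpha<1\}\cup\{0,\Delta r\}$. Differentiating yields
$$\sup_\alpha|z'(\alpha)|\le3\kappa\Big(\sup_{p\in\mathcal T}|v^\top p|+\sup_{p\in\mathcal T}|v'^\top p|\Big).\tag{7}$$

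The function $\Psi=\sum_i4\xi_i\phi_i$ is nondecreasing, with oscillation at most $16\|\xi\|^2$. Monotonicity of each $\phi_i$ gives
$$\|\phi(\alpha)-\phi(\beta)\|^2\le|\Psi(\alpha)-\Psi(\beta)|.$$
Hence $\mathcal N(\mathcal T,s)\le3+16\|\xi\|^2/s^2$, and $\operatorname{diam}\mathcal T\le8\|\xi\|$.

Condition on $U,U'$ and apply Dudley's inequality. Each supremum on the right of (7) is at most $C\|\xi\|\sqrt\Lambda$ with probability at least $1-\delta/4$, and has second moment at most $C\|\xi\|^2$. Combining this with (6) and $\kappa\le d^{-1/2}$ proves the bounds on $z'$. Since $z$ is Lipschitz and $z(0)=0$, part (a) follows.

**3) The second derivative.** Fix $\alpha$. The coordinates of $u_i(\alpha)$ are independent and sub-G$(0,1)$, with variances at least $1/(2K)$. By (3), outside an event of probability $he^{-d/(512K^2)}$, we have $r_i(\alpha)^2\ge d/(4K)$ for all $i$. Then $z$ is smooth near $\alpha$, and
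$$z''(\alpha)=\kappa\sum_i\big(2\Delta v_i\dot r_i+v_i(\alpha)\ddot r_i\big),\qquad|\dot r_i|,\ |\ddot r_i|\le\frac{2(A_i+A_i')}{r_i(\alpha)}.$$
The last bounds follow from $\dot r_i=u_i(\alpha)^\top(u_i-u_i')/r_i$ and $0\le\ddot r_i\le\|u_i-u_i'\|^2/r_i$, because $u_i-u_i'$ is supported on the free coordinates. Hoeffding's inequality in $v,v'$ now gives, except with probability $\delta/2$,
$$|z''(\alpha)|\le\frac{C\sqrt{K\Lambda}}d\big(\|(A_i)_i\|+\|(A_i')_i\|\big).$$

Let $m\le d^2\sum_iq_i^2$ be the number of rows with $q_i>0$. By (5), their excesses $X_i$ are stochastically dominated by independent $2\chi_2^2$ variables. Thus $\|(X_i)_i\|$ is dominated by $\sqrt8\|\gamma\|_4^2$, where $\gamma$ is standard Gaussian in $\mathbb R^{2m}$. The function $\|\gamma\|_4$ is $1$-Lipschitz and has mean at most $(6m)^{1/4}$. By Gaussian concentration, except with probability $\delta/4$,
$$\|(A_i)_i\|\le C\Big(d\big(\textstyle\sum_iq_i^2\big)^{1/2}+\Lambda\Big).$$
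The same holds for $(A_i')_i$, which proves (b). $\square$

## B. Proof of Theorem IV.2

We expand the network around a point of the path and show that the remainders at two independent inputs have a small product in expectation. A dyadic argument then gives uniformity in $\alpha$.

For $a,a'\in\mathbb R^n$, write $\langle a,a'\rangle_*=a^\top a'/n$ and $\|a\|_*^2=\langle a,a\rangle_*$. Rescale layer $l$ to have variance $1/n_{l-1}$, and put
$$a_0=\sqrt d\,x/\|x\|,\qquad g_l(t)=W_l(t)a_{l-1}(t),\qquad a_l(t)=\sigma(g_l(t)).$$
By homogeneity, the original output is $f_t(x)=S(\|x\|/b)\,g_{L+1}(t)$. For each $t$, the entries of $W_l(t)$ are independent centered Gaussians with variances in $[1/(2n_{l-1}),1/n_{l-1}]$.

A tilde denotes the same quantity at a second, independent data point. Let $\mathcal F_l$ be generated by the two data points and by $W_m,W_m'$ for $m\le l$.

**1) An exact expansion.** Fix $\alpha,\beta\in[0,1]$ and put $\varepsilon=|\beta-\alpha|\sqrt q$. Abbreviate $A_l=W_l(\alpha)$, $g_l=g_l(\alpha)$ and $a_l=a_l(\alpha)$. Define
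$$V_l=W_l(\beta)-A_l,\qquad e_l=g_l(\beta)-g_l,\qquad\eta_l=a_l(\beta)-a_l,$$
$$D_l=\operatorname{diag}(\mathbf 1\{g_l>0\}),\qquad R_l=\eta_l-D_le_l.$$
Checking the signs of $g_{l,i}$ and $g_{l,i}+e_{l,i}$ gives
$$0\le R_{l,i}\le|e_{l,i}|\,\mathbf 1\{|g_{l,i}|\le|e_{l,i}|\}.\tag{8}$$

We have $e_1=V_1a_0$ and
$$e_{l+1}=A_{l+1}D_le_l+V_{l+1}a_l+V_{l+1}\eta_l+A_{l+1}R_l.$$
Define row vectors by $J_{L+1}=1$ and $J_l=J_{l+1}A_{l+1}D_l$. Unrolling the recursion gives
$$e_{L+1}=(\beta-\alpha)\sum_{l=1}^{L+1}J_l(W_l-W_l')a_{l-1}+T(\alpha,\beta),\tag{9}$$
where
$$T(\alpha,\beta)=\sum_{l=1}^L\big(J_{l+1}V_{l+1}\eta_l+J_{l+1}A_{l+1}R_l\big).$$
The sum displayed in (9) does not depend on $\beta$.

Let $w\in[-1,1]$ be any measurable function of $(x,y,f_\alpha(x))$. Steps 2–6 prove that
$$\mathbb E\big(\operatorname{Avg}_N[wT(\alpha,\beta)]\big)^2\le C\Big(\varepsilon^4+\frac{\varepsilon^2}h+\frac{\varepsilon^3}N\Big).\tag{10}$$

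**2) Moment bounds.** If $p\in\mathbb R^{n_l}$ is $\mathcal F_l$-measurable, then
$$\mathbb E[(J_lp)^2\mid\mathcal F_l]\le\|p\|_*^2.\tag{11}$$
This follows by downward induction from $\mathbb E[\|A_{l+1}D_lp\|_*^2\mid\mathcal F_l]\le\|p\|_*^2$. In particular, $\mathbb E[J_{l,k}^2\mid\mathcal F_l]\le1/n_l$.

Given $\mathcal F_{l-1}$, the vectors $(g_{l,i},\tilde g_{l,i},e_{l,i},\tilde e_{l,i})$ are centered Gaussian and independent over $i$. The variance of $g_{l,i}$ is at most $\|a_{l-1}\|_*^2$. Since $e_l=W_l(\beta)\eta_{l-1}+V_la_{l-1}$, the standard deviation of $e_{l,i}$ is at most
$$\|\eta_{l-1}\|_*+|\beta-\alpha|\Big(\frac2{n_{l-1}}\sum_jM_{l,ij}\,a_{l-1,j}^2\Big)^{1/2}.$$
Put $\tau_{l,i}^2=\mathbb E[e_{l,i}^2+\tilde e_{l,i}^2\mid\mathcal F_{l-1}]$. Start from $\|a_{0,j}\|_{L^{20}}\le C$ and $\eta_0=0$, and use $|\eta_{l,i}|\le|e_{l,i}|$. Minkowski's inequality and induction give
$$\|a_{l,i}\|_{L^{20}}\le C,\qquad\|\tau_{l,i}\|_{L^{20}}+\|e_{l,i}\|_{L^{20}}+\|\eta_{l,i}\|_{L^{20}}\le C\varepsilon.\tag{12}$$

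The matrix $V_{l+1}$ is independent of $\eta_l$. Thus (11) and (12) yield
$$\mathbb E(J_{l+1}V_{l+1}\eta_l)^2\le\mathbb E\|V_{l+1}\eta_l\|_*^2\le2\varepsilon^2\max_j\mathbb E\eta_{l,j}^2\le C\varepsilon^4.\tag{13}$$

**3) Two inputs remain linearly independent.** Let $\lambda_l^2$ be the least eigenvalue of the Gram matrix of $a_l,\tilde a_l$ under $\langle\cdot,\cdot\rangle_*$. Then $\sin\angle(x,\tilde x)/\sqrt2\le\lambda_0\le1$, so $\mathbb E\lambda_0^{-5/2}\le C$.

**Lemma B.1.** *There are decreasing events $\mathcal G_l\in\mathcal F_l$, $0\le l\le L$, with $\mathbb P(\mathcal G_l^c)\le Ce^{-ch}$, on which*
$$c\le\|a_l\|_*,\ \|\tilde a_l\|_*\le C,\qquad\lambda_l\ge c\lambda_0.$$

*Proof.* Take $\mathcal G_0$ to be the whole space. Condition on $\mathcal F_{l-1}$, and suppose that both norms at layer $l-1$ lie in $[c_1,C_1]$. Write $G_i=(g_{l,i},\tilde g_{l,i})$ and $p_i=\sigma(G_i)\in\mathbb R^2$.

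Each coordinate of $p_i$ is at least $c_1/3$ with probability at least $1/4$. Hoeffding's inequality therefore gives the lower bounds on the new norms. Each squared norm is stochastically dominated by $C_1^2\chi_h^2/h$, which gives the upper bounds. The failure probabilities are at most $Ce^{-ch}$.

For a unit vector $\nu\in\mathbb R^2$, the Gaussian $\nu^\top G_i$ has variance at least $\lambda_{l-1}^2/2$. Hence $\mathbb P(|\nu^\top G_i|\ge\lambda_{l-1}/3)\ge1/2$. Since $G_i=\sigma(G_i)-\sigma(-G_i)$ and $G_i$ is symmetric,
$$\mathbb P\big(|\nu^\top p_i|\ge\lambda_{l-1}/6\big)\ge1/4.$$
Apply this to $p_2$, with $\nu$ perpendicular to $p_1$. It follows that $|\det(p_1,p_2)|\ge c_1\lambda_{l-1}/18$ with probability at least $1/16$. By Markov's inequality, $\|p_1\|^2+\|p_2\|^2\le128C_1^2$ except with probability $1/32$. So, with probability at least $1/32$,
$$p_1p_1^\top+p_2p_2^\top\succeq c\lambda_{l-1}^2I.$$
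The same holds independently for $\lfloor h/2\rfloor$ disjoint pairs. The new Gram matrix is $h^{-1}\sum_ip_ip_i^\top$, so Hoeffding's inequality gives $\lambda_l\ge c\lambda_{l-1}$ except with probability $Ce^{-ch}$. The case $h=1$ is absorbed into $C$. Induction completes the proof. $\square$

**4) Sign changes are rare.**

**Lemma B.2.** *Let $k,m\in\{1,2\}$, and let $(G,Y,H)\in\mathbb R^k\times\mathbb R^k\times\mathbb R$ be centered and jointly Gaussian. Suppose that $\operatorname{Cov}G\succeq\gamma^2I$ with $\gamma>0$, that $\mathbb E\|Y\|^2\le\tau^2$, and that $\mathbb EH^2\le1$. Then*
$$\mathbb E\big[(1+|H|)\|Y\|^m\mathbf 1\{\|G\|\le\|Y\|\}\big]\le C\tau^{m+k}\gamma^{-k}.$$

*Proof.* If $\tau\ge\gamma/2$, drop the indicator. Otherwise let $\Sigma=\operatorname{Cov}G$ and regress on $G$:
$$Y=\Theta G+Y',\qquad H=p^\top\Sigma^{-1/2}G+H'.$$
Here $(Y',H')$ is independent of $G$, $\|\Theta\|_{\rm op}\le\tau/\gamma\le1/2$, and $\|p\|\le1$. On the event in question, $\|G\|\le\|Y\|\le2\|Y'\|$. Also,
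$$1+|H|\le(1+|H'|)(1+\|\Sigma^{-1/2}G\|).$$
The density of $G$ at a point $g$, multiplied by $1+\|\Sigma^{-1/2}g\|$, is at most $C\gamma^{-k}$. Integrating first over $G$ bounds the expectation by $C\gamma^{-k}\mathbb E[(1+|H'|)\|Y'\|^{m+k}]$. Cauchy–Schwarz finishes the proof. $\square$

Fix $l\in\{1,\dots,L\}$, and drop this index from $R,a,g,e,\tau$. On $\mathcal G_{l-1}$, inequality (8) and Lemma B.2 give
$$\mathbb E[R_i^2\mid\mathcal F_{l-1}]\le C\tau_i^3,\tag{14}$$
$$\mathbb E[R_i\tilde R_i\mid\mathcal F_{l-1}]\le C\lambda_0^{-2}\tau_i^4,\tag{15}$$
$$\mathbb E[R_i(a_i+\tilde a_i)\mid\mathcal F_{l-1}]\le C\tau_i^2.\tag{16}$$
For (14) and (16), take $G=g_i$ and $Y=e_i$. In (16), take $H$ to be a constant multiple of $g_i$ or of $\tilde g_i$. For (15), take $G=(g_i,\tilde g_i)$ and $Y=(e_i,\tilde e_i)$.

The variables $R_i(a_i+\tilde a_i)$ are conditionally independent, with second moments at most $C\tau_i^2$. Hence, on $\mathcal G_{l-1}$,
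$$\mathbb E[\langle R,a+\tilde a\rangle_*^2\mid\mathcal F_{l-1}]\le\frac Ch\sum_i\Big(\tau_i^4+\frac{\tau_i^2}h\Big).\tag{17}$$
The same bound holds for $\tilde R$.

**5) Decoupling from the later layers.** Put $X=wJ_{l+1}A_{l+1}R$.

**Lemma B.3.** *Whenever $\lambda_l>0$,*
$$\big|\mathbb E[X\tilde X\mid\mathcal F_l]\big|\le\langle R,\tilde R\rangle_*+\frac2{\lambda_l^2}\Big(\langle R,a+\tilde a\rangle_*^2+\langle\tilde R,a+\tilde a\rangle_*^2\Big).$$

*Proof.* Work conditionally on $\mathcal F_l$. Write $n=n_{l+1}$, $J=J_{l+1}$, $Y=A_{l+1}R$ and $\tilde Y=A_{l+1}\tilde R$. Let $P_k,\tilde P_k$ be the conditional expectations of $Y_k,\tilde Y_k$ given $(g_{l+1,k},\tilde g_{l+1,k})$.

The Gaussian residual pairs $(Y_k-P_k,\tilde Y_k-\tilde P_k)$ are centered and independent over $k$. They are jointly independent of $g_{l+1}$, $\tilde g_{l+1}$ and all layers after $l+1$. The latter variables determine $w,\tilde w,J,\tilde J$. Therefore
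$$\mathbb EX\tilde X=\mathbb E\big[w\tilde w(JP)(\tilde J\tilde P)\big]+\sum_k\mathbb E[w\tilde wJ_k\tilde J_k]\big(\mathbb EY_k\tilde Y_k-\mathbb EP_k\tilde P_k\big).$$

The vectors $P,\tilde P$ are $\mathcal F_{l+1}$-measurable. By (11), the first term is at most $\frac12\mathbb E(\|P\|_*^2+\|\tilde P\|_*^2)$ in absolute value, and $|\mathbb E[w\tilde wJ_k\tilde J_k]|\le1/n$. Since $R,\tilde R\ge0$, we have $0\le\mathbb EY_k\tilde Y_k\le\langle R,\tilde R\rangle_*$. Thus
$$|\mathbb EX\tilde X|\le\langle R,\tilde R\rangle_*+\frac1n\sum_k\big(\mathbb EP_k^2+\mathbb E\tilde P_k^2\big).$$

The covariance matrix of $(g_{l+1,k},\tilde g_{l+1,k})$ is at least $\lambda_l^2I/2$. The covariances of $Y_k$ with these two variables lie in $[0,\langle R,a\rangle_*]$ and $[0,\langle R,\tilde a\rangle_*]$, because $a,\tilde a\ge0$. The regression formula gives
$$\mathbb EP_k^2\le2\lambda_l^{-2}\langle R,a+\tilde a\rangle_*^2.$$
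The same argument applies to $\tilde P_k$. $\square$

**6) Proof of (10).** By (8), (11), (12) and Cauchy–Schwarz,
$$\mathbb E[X^2;\mathcal G_l^c]\le\mathbb E[\|e\|_*^2;\mathcal G_l^c]\le C\varepsilon^2\,\mathbb P(\mathcal G_l^c)^{1/2}\le C\varepsilon^2/h.$$
The same holds for $\tilde X^2$, and hence for $|X\tilde X|$. Together with (11), (12) and (14), this gives
$$\mathbb EX^2\le C(\varepsilon^3+\varepsilon^2/h).$$

For the mixed moment, apply Lemma B.3 on $\mathcal G_l$ and replace $\lambda_l$ by $c\lambda_0$. The resulting bound is nonnegative, so we may enlarge $\mathcal G_l$ to $\mathcal G_{l-1}$ and use (15) and (17). This yields
$$|\mathbb EX\tilde X|\le\frac Ch\sum_i\mathbb E\Big[\lambda_0^{-2}\Big(\tau_i^4+\frac{\tau_i^2}h\Big)\Big]+\frac{C\varepsilon^2}h\le C\Big(\varepsilon^4+\frac{\varepsilon^2}h\Big).$$
The last step uses Hölder's inequality with exponents $5/4$ and $5$, the bound $\mathbb E\lambda_0^{-5/2}\le C$, and (12).

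Finally,
$$\mathbb E(\operatorname{Avg}_NX)^2=\tfrac1N\mathbb EX^2+\big(1-\tfrac1N\big)\mathbb EX\tilde X.$$
Summing over the layers, and using (13) and Jensen's inequality for the other terms of $T$, proves (10).

**7) Uniformity along the path.** We use the classical Lévy–Ciesielski dyadic expansion. For $\alpha\pm s\in[0,1]$, put
$$\mathcal D(\alpha,s)=\mathcal L_N(\alpha)-\tfrac12\big(\mathcal L_N(\alpha+s)+\mathcal L_N(\alpha-s)\big).$$
Take $w=(\|x\|/b)\,\partial_+\ell(f_\alpha(x),y)$, where $\partial_+$ is the right derivative in the first argument. The linear terms of (9) cancel between $\beta=\alpha+s$ and $\beta=\alpha-s$. Convexity of $\ell$ therefore gives
$$\mathcal D(\alpha,s)\le-\tfrac S2\operatorname{Avg}_N\big[w\,(T(\alpha,\alpha+s)+T(\alpha,\alpha-s))\big].$$
Let $\Phi=S(q+q^{3/4}/\sqrt N)$. By (10) and $1/h\le q$, we obtain $\|\mathcal D(\alpha,s)_+\|_{L^2}\le Cs\Phi$.

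Let $I_j$ be the piecewise linear interpolant of $\mathcal L_N$ at the multiples of $2^{-j}$. Then $I_0$ is the chord, and $I_j\to\mathcal L_N$ uniformly by continuity. Moreover,
$$I_j-I_{j-1}\le\max_{k\text{ odd}}\mathcal D(k2^{-j},2^{-j})_+.$$
This maximum has $2^{j-1}$ terms. Hence
$$\|B_N\|_{L^2}\le\sum_{j\ge1}2^{j/2}\cdot C2^{-j}\Phi\le C\Phi.$$
Applying this to $\ell(t,y)=t$ and to $\ell(t,y)=-t$ bounds $\sup_\alpha|z_N(\alpha)|$. $\square$

## C. Proof of Theorem IV.4

Normalize the weights as in Appendix B, but now take $a_0=\sqrt d\,x/b$. Then $f_t=S\,g_{L+1}(t)$, and we may assume $S=1$. Write $\Delta W_l=W_l-W_l'$. For Gaussian weights, $\Delta W_l$ is independent of $W_l(\frac12)$.

**1) Reduction to the last hidden layer.** Let $\zeta=a_L(\frac12)-\frac12(a_L(0)+a_L(1))$. Then
$$z_x(\tfrac12)=W_{L+1}(\tfrac12)\,\zeta-\tfrac14\Delta W_{L+1}\big(a_L(1)-a_L(0)\big).$$
Conditioning on the hidden layers and the data gives
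$$\mathbb Ez_N(\tfrac12)^2\ge\frac1{2h}\sum_i\mathbb E(\operatorname{Avg}_N\zeta_i)^2\ge\frac1{2h}\sum_i\max\Big\{(\mathbb E\zeta_i)^2,\frac{\mathbb E\zeta_i^2}N\Big\}.\tag{18}$$
The second inequality uses Jensen's inequality and $\mathbb E\zeta_i\tilde\zeta_i=\mathbb E(\mathbb E_x\zeta_i)^2\ge0$.

Given the previous layer, $a_l(t)$ has the law of $(s_i\sigma(\gamma_i))_i$. Here the $\gamma_i$ are independent standard Gaussians, and
$$\|a_{l-1}(t)\|_*/\sqrt2\le s_i\le\|a_{l-1}(t)\|_*,$$
with equality on the right for $t\in\{0,1\}$. At the input, $\|a_0\|_*\le1$ and $\mathbb E|a_{0,j}|\ge(2\pi)^{-1/2}$. Induction on $l\le L$ gives
$$\mathbb E\|a_l(t)\|_*^2\le1,\qquad\mathbb E|a_{l,j}(t)|\ge c,\qquad\mathbb E\|a_l(\tfrac12)\|_*\le\mathbb E\|a_l(1)\|_*.\tag{19}$$

**2) The population term.** Let $n=n_{L-1}$ and $a=a_{L-1}(\frac12)$. The conditional standard deviation of $g_{L,i}(\frac12)$ is
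$$\Big(\|a\|_*^2-\frac1{2n}\sum_jM_{L,ij}a_j^2\Big)^{1/2}\le\|a\|_*-\frac1{4n}\sum_jM_{L,ij}\frac{a_j^2}{\|a\|_*},$$
with $0/0=0$. By Cauchy–Schwarz and (19),
$$\mathbb E\frac{a_j^2}{\|a\|_*}\ge\frac{(\mathbb E|a_j|)^2}{\mathbb E\|a\|_*}\ge c.$$
Both endpoints satisfy $\mathbb Ea_{L,i}(t)=(2\pi)^{-1/2}\mathbb E\|a_{L-1}(1)\|_*$. The last inequality of (19) now gives
$$\mathbb E\zeta_i\le-cq_i.\tag{20}$$

**3) The sampling term.** Condition on the input and the first $L-1$ layers. Put $G=g_{L,i}(\frac12)$ and $G_1=g_{L,i}(1)$, and let $s^2=\|a_{L-1}(1)\|_*^2$ be the variance of $G_1$. Since $W_L(1)=W_L(\frac12)+\frac12\Delta W_L$, the variable $G_1$ contains a summand of variance
$$\tau^2=\frac1{2n}\sum_jM_{L,ij}\,a_{L-1,j}(1)^2\le s^2$$
that is jointly independent of $G$ and of the other summand. We can therefore write
$$G=\mu_0\gamma,\qquad G_1=\mu\gamma+\nu\gamma',$$
with independent standard Gaussians $\gamma,\gamma'$, and with $\mu_0\ge0$, $|\mu|\le s$ and $\nu\ge\tau$.

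Suppose $\tau>0$. The event $\{-\tau/s\le\gamma\le0,\ \gamma'\ge2\}$ has probability at least $c\tau/s$. On it, $G\le0$ and $G_1\ge\tau$, so $\zeta_i\le-\tau/2$. Removing the conditioning and applying Hölder's inequality and (19),
$$\mathbb E\zeta_i^2\ge c\,\mathbb E\frac{\tau^3}s\ge c\,\frac{(\mathbb E\tau^2)^{3/2}}{(\mathbb Es^2)^{1/2}}\ge cq_i^{3/2}.\tag{21}$$

Substituting (20) and (21) into (18) proves the first inequality of the theorem. The second follows from Jensen's inequality, since the $q_i$ have mean $1-\rho_L$.

Finally, for $\ell(t,y)=t$ we have $B_N\ge z_N(\frac12)_+$. Negating both output layers shows that $z_N(\frac12)$ has a symmetric law. Hence $\mathbb EB_N^2\ge\frac12\mathbb Ez_N(\frac12)^2$. $\square$
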